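# A SHORT PROOF OF THE MINIMAX BAYES THEOREM IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

A vector $\mathbf f$ is observed with uncorrelated errors of mean zero and common variance. Its prior has finite second moments and is known only to satisfy $E(A\mathbf f)=\mathbf 0$ and $E\|A\mathbf f\|^2\le\rho$, for a given matrix $A$. Heckman and Woodroofe (1991) found the linear estimator with the smallest maximum mean squared error over these priors. Their theorem is proved here by testing an arbitrary linear estimator on two-point priors and expanding one square. The same inequality yields the minimax risk, the minimax estimator and its uniqueness. The argument uses no minimax theorem, no differentiation and no reduction to diagonal estimators.

*Key words and phrases.* Linear minimax estimates, Bayes estimates, Pinsker's estimator, smoothing.

## 1. Introduction

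Let $\mathbf f$ be the vector of values of a regression function at $n$ design points, and let the data be

$$\mathbf Y=\mathbf f+\boldsymbol\varepsilon. \tag{1}$$

Here $\boldsymbol\varepsilon$ has mean zero and covariance $\sigma^2I_n$, $\sigma>0$, and is uncorrelated with $\mathbf f$. A belief that the function is smooth may be expressed by a bound on $E\|A\mathbf f\|^2$, where $A$ is, for example, a matrix of divided differences. Many priors satisfy such a bound, and one looks for the estimator $C\mathbf Y$ whose worst mean squared error over them is least.

Theorem 1 of Heckman and Woodroofe (1991) solves this problem. The solution shrinks the data along the eigenvectors of $A^tA$, with weights of the form found by Pinsker (1980) and Speckman (1985) for nonrandom $\mathbf f$. The original proof removes the null space of $A$, interchanges minimum and maximum, and then maximizes a concave function of a covariance matrix.

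The proof below rests on a simpler observation. The maximum risk of $C\mathbf Y$ is the squared length of a pair $(C,b)$, where the number $b$ measures the largest bias. Each eigenvector of $A^tA$, null or not, imposes a linear inequality on this pair. One weighted sum of these inequalities shows that no pair is shorter than that of the proposed estimator.

Section 2 contains the theorem and its proof. Section 3 shows that the same proof covers nonrandom $\mathbf f$. Earlier proofs, and the ideas borrowed from them, are discussed in Section 4.

## 2. The minimax estimate and its risk

Let $A$ be $L\times n$ of rank $n-k$, $0<k<n$, and let $\rho>0$. (The case $\rho=0$ is settled in a remark.) Let $\Omega$ be the class of priors with finite second moments for which $E(A\mathbf f)=\mathbf 0$ and $E\|A\mathbf f\|^2\le\rho$. For an $n\times n$ matrix $C$, put

$$r(C)=\sup_{\text{priors in }\Omega}E\|C\mathbf Y-\mathbf f\|^2,$$

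which may be infinite. For matrices, write $\langle B,C\rangle=\operatorname{trace}B^tC$ and $\|C\|^2=\langle C,C\rangle$.

Take a singular value decomposition $A=PDQ^t$, with $P^tP=Q^tQ=I_{n-k}$ and $D$ diagonal, $0<|D_{11}|\le\cdots\le|D_{n-k,n-k}|$. Let $P_1=I_n-QQ^t$ be the projection onto the null space of $A$. With $x_+=\max(x,0)$, define $s_{ii}$ and $\alpha$ by

$$s_{ii}=\bigl(\alpha/|D_{ii}|-\sigma^2\bigr)_+,\qquad \sum_{i=1}^{n-k}D_{ii}^2s_{ii}=\rho. \tag{2}$$

The sum is continuous in $\alpha$, vanishes for $\alpha\le\sigma^2|D_{11}|$, and thereafter increases strictly to infinity. So (2) has exactly one solution, and $\alpha>\sigma^2|D_{11}|$. Let $\hat C^*$ be the diagonal matrix with

$$\hat C^*_{ii}=\frac{s_{ii}}{s_{ii}+\sigma^2}=\bigl(1-|D_{ii}|\sigma^2/\alpha\bigr)_+,$$

and set

$$\hat C=P_1+Q\hat C^*Q^t,\qquad V=\sigma^2k+\sigma^2\sum_{i=1}^{n-k}\hat C^*_{ii}.$$

**THEOREM 1** (Heckman and Woodroofe). *Suppose that* (1) *holds.*

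(a) *The minimum of $r(C)$ is $V$, and $\hat C$ is the only minimizer. The supremum defining $r(\hat C)$ is attained. Moreover, for every $C$,*

$$r(C)\ge V+\sigma^2\|C-\hat C\|^2. \tag{3}$$

(b) *Let $\mathbf f^*=Q^t\mathbf f$, $\boldsymbol\varepsilon^*=Q^t\boldsymbol\varepsilon$ and $\mathbf Y^*=Q^t\mathbf Y$. If $\mathbf f^*$ and $\boldsymbol\varepsilon^*$ are independent and normal, and $\mathbf f^*$ has mean zero and covariance $\operatorname{diag}(s_{ii})$, then $\hat C^*\mathbf Y^*$ is the Bayes estimate of $\mathbf f^*$. For normal errors independent of $\mathbf f$, $\hat C\mathbf Y$ is the Bayes estimate of $\mathbf f$ under this prior on $\mathbf f^*$ and an independent diffuse prior on $P_1\mathbf f$, that is, the limit of $N(\mathbf 0,\tau^2P_1)$ priors as $\tau\to\infty$.*

Inequality (3) is not part of the original statement. It is the form in which the lower bound arises.

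**PROOF.** Extend the columns of $Q$ to an orthonormal basis $\mathbf q_1,\ldots,\mathbf q_n$, and let $d_i=\|A\mathbf q_i\|$. Thus $d_i=|D_{ii}|$ for $i\le n-k$, and $d_i=0$ otherwise. Put $\lambda=\sigma^2/\alpha$ and $c_i=(1-\lambda d_i)_+$, so that $\hat C=\sum c_i\mathbf q_i\mathbf q_i^t$ and $V=\sigma^2\sum c_i$, with sums from $1$ to $n$. Equation (2) and the identity $c_i=c_i^2+\lambda d_ic_i$ give, in turn,

$$\sigma^2\sum c_id_i=\rho\lambda,\qquad V=\sigma^2\|\hat C\|^2+\rho\lambda^2. \tag{4}$$

By (1), for any $C$ and any prior in $\Omega$,

$$E\|C\mathbf Y-\mathbf f\|^2=\sigma^2\|C\|^2+E\|(I_n-C)\mathbf f\|^2. \tag{5}$$

Since $0\le1-c_i\le\lambda d_i$, we have $\|(I_n-\hat C)\mathbf f\|\le\lambda\|A\mathbf f\|$. Hence $r(\hat C)\le V$, by (4) and (5).

Now take any $C$ with $r(C)<\infty$, and define $b\ge0$ by $r(C)=\sigma^2\|C\|^2+\rho b^2$. The prior with mass $\frac12$ at each of $\pm a\mathbf q_i$ is in $\Omega$ whenever $a^2d_i^2\le\rho$. For such $a$, (5) gives

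$$a^2(1-\mathbf q_i^tC\mathbf q_i)^2\le a^2\|(I_n-C)\mathbf q_i\|^2\le\rho b^2.$$

Letting $a$ increase to $\sqrt\rho/d_i$, which is infinite if $d_i=0$, we obtain

$$1\le\mathbf q_i^tC\mathbf q_i+bd_i,\qquad i=1,\ldots,n. \tag{6}$$

Multiply (6) by $\sigma^2c_i\ge0$ and add. By (4), the result is $V\le\sigma^2\langle C,\hat C\rangle+\rho b\lambda$. Therefore

$$\sigma^2\|C-\hat C\|^2+\rho(b-\lambda)^2=r(C)+V-2\bigl(\sigma^2\langle C,\hat C\rangle+\rho b\lambda\bigr)\le r(C)-V. \tag{7}$$

This proves (3). Thus $r(\hat C)=V$, and $r(C)>V$ for every other $C$. Since $1-c_1=\lambda d_1$, the risk of $\hat C\mathbf Y$ equals $V$ under the symmetric prior on $\pm(\sqrt\rho/d_1)\mathbf q_1$. This completes (a).

For (b), let $\theta\sim N(0,s)$ and $e\sim N(0,\sigma^2)$ be independent, and let $Z=\theta+e$. Then $\theta-sZ/(s+\sigma^2)$ is uncorrelated with $Z$, hence independent of it, so $E(\theta\mid Z)=sZ/(s+\sigma^2)$. Apply this to the independent coordinates along the $\mathbf q_i$. Taking $s=s_{ii}$ for $i\le n-k$ gives $\hat C^*\mathbf Y^*$. Taking also $s=\tau^2$ for $i>n-k$ gives $\tau^2(\tau^2+\sigma^2)^{-1}P_1\mathbf Y+Q\hat C^*\mathbf Y^*$, which tends to $\hat C\mathbf Y$. □

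The proof has a geometric reading. Give pairs $(C,b)$ the squared length $\sigma^2\|C\|^2+\rho b^2$. The weighted sum of the inequalities (6) confines the pair of every estimator with finite maximum risk to one half-space. The equation for $\alpha$ makes $(\hat C,\lambda)$ the foot of the perpendicular from the origin to that half-space. The off-diagonal entries of $C$ need no attention, because they are counted in $\|C-\hat C\|^2$.

**REMARK.** If $\rho=0$, any $\alpha$ in $(0,\sigma^2|D_{11}|]$ solves (2), and gives $s_{ii}=0$, $\hat C=P_1$ and $V=\sigma^2k$. The class $\Omega$ then consists of all priors on the null space of $A$ with finite second moments. By (5), $r(C)$ is finite only if $CP_1=P_1$. In that case the risk is $\sigma^2\|C\|^2=\sigma^2k+\sigma^2\|C-P_1\|^2$ under every prior in $\Omega$. So (a) remains true, and the proof of (b) is unchanged.

## 3. Minimax estimates when $\mathbf f$ is fixed

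Heckman and Woodroofe noticed that, for a suitable $A$, their estimator coincides with the frequentist estimator of Speckman (1985) and Nussbaum (1985). The proof above accounts for this, since it uses very little about $\Omega$.

**COROLLARY 1.** *Let $\rho>0$, and let $\Omega'$ be a class of priors with finite second moments, each satisfying $E\|A\mathbf f\|^2\le\rho$. Suppose that, for each $i\le n$ and each $a\ge0$ with $a^2d_i^2\le\rho$, $\Omega'$ contains a prior concentrated on $\{a\mathbf q_i,-a\mathbf q_i\}$. Then Theorem* 1(a) *holds with $\Omega'$ in place of $\Omega$. In particular, for nonrandom $\mathbf f$,*

$$\min_C\ \sup_{\|A\mathbf f\|^2\le\rho}E\|C\mathbf Y-\mathbf f\|^2=V,$$

*and $\hat C$ is the only minimizer.*

**PROOF.** The upper bound used only (5) and $E\|A\mathbf f\|^2\le\rho$. The lower bound and the attainment used only the risks under priors on $\{a\mathbf q_i,-a\mathbf q_i\}$. By (5), these risks do not depend on how the mass is divided between the two points. For the last statement, let $\Omega'$ consist of the point masses at vectors with $\|A\mathbf f\|^2\le\rho$. □

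## 4. Comments

The weights $(1-\lambda d_i)_+$ go back to Pinsker (1980), and to Speckman (1985) and Nussbaum (1985) in regression. The last statement of Corollary 1 is a finite-dimensional form of this known result. Earlier proofs are of two kinds.

Proofs of the first kind pass through a saddle point. Heckman and Woodroofe begin by showing that a minimizer satisfies $CP_1=P_1$ and $P_1C(I_n-P_1)=0$. They then invoke a minimax theorem, compute the Bayes risk for a general covariance matrix, and verify its maximizer by directional derivatives. The textbook version, for diagonal estimators and nonrandom $\mathbf f$, shortens this by writing down the least favorable variances and minimizing the risk against them coordinate by coordinate; see Tsybakov (2009, Lemma 3.2) and also Belitser and Levit (1995). To reach Theorem 1 in this way, one must still handle nondiagonal matrices, and must either split off the null space or pass to a limit of Bayes problems. In the proof of Theorem 1(a), no Bayes problem is solved.

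Proofs of the second kind minimize the maximum risk directly. The closest to ours is the simplified proof of Fournier, Gizon, Holzke and Hohage (2016, Lemma 4.1 and Theorem 4.2), given for a nonrandom parameter in an infinite-dimensional ellipsoid with all $d_i>0$. Speckman's derivation, as we recall it, is of the same kind. Fournier et al. first prove that a minimax matrix is diagonal, and restrict its entries to $[-1,1]$. They next group the diagonal matrices by their largest bias and minimize within each group. Finally, they minimize the resulting convex function of one variable by differentiation. Here a weighted sum of (6) and the expansion (7) replace all of these steps, and cover the null directions as well. Their route does have the merit of deriving the weights, which we only verify.

Several ingredients are borrowed. The bound $r(\hat C)\le V$ and the identities (4) are standard. Describing the largest bias by one number, and testing at the ends of the axes of the ellipsoid, both appear in the proofs of the second kind. Inequality (7) is the familiar inequality for the nearest point of a convex set. The contribution of this note is to apply (6) to an arbitrary matrix and to sum it with the weights $c_i$, so that the reductions and the optimization are no longer needed.
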